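# A Short Proof of Type I Error Control in Simultaneous Testing of Superiority and Non-inferiority on Multiple Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clinical trial with several endpoints may be required to show that a treatment is non-inferior on every endpoint and superior on at least one. Chen, Zhao, Qin and Chen (2023) run all marginal tests at one level $\alpha'$ and give a condition on $\alpha'$ under which the overall Type I error rate is at most $\alpha$. Their proof uses a second-order Bonferroni inequality, a monotonicity lemma and an enumeration of null configurations. We prove the theorem from two inclusions of events and one application of Boole's inequality. The argument allows arbitrary correlations and unequal margins, and it gives a sharper bound, in which the second of the two error terms is replaced by $\alpha'$. One example shows the resulting gain, and another shows that a misprinted subscript in the original statement must be corrected.

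**Key words:** Boole's inequality; intersection-union principle; multiple endpoints; superiority and non-inferiority.

## 1 Introduction

The benefit of a treatment is seldom described by a single measurement. An asthma trial, for example, may record lung function, symptoms and use of rescue medication, and a gain in one of these is convincing only if none of the others is materially worse. Such a trial succeeds when non-inferiority is shown on all $m$ endpoints and superiority on at least one. The marginal tests must be calibrated so that the probability of a false success is at most $\alpha$.

This problem has been approached in several ways. Bloch et al. (2001) combine marginal non-inferiority tests with a bootstrap test of Hotelling type, and Perlman and Wu (2004) use a one-sided likelihood ratio test for the superiority part. Tamhane and Logan (2004) build a test from the union-intersection (UI) principle of Roy (1953) and the intersection-union (IU) principle of Berger (1982). They identify its least favorable configurations and show that the non-inferiority requirement can be used to lower the critical value for superiority. Röhmel et al. (2006) and Logan and Tamhane (2008) treat superiority claims on individual endpoints. Chen et al. (2023) run the UI-IU test at a common marginal level $\alpha'$. Their main result, Theorem 1, states that the test has level $\alpha$ whenever two explicit quantities $\gamma_1(\alpha')$ and $\gamma_2(\alpha')$ are at most $\alpha$. For a related decision rule in online experiments, Schultzberg et al. (2024, Proposition 3.1) combine the IU principle with the ordinary Bonferroni correction. That argument ignores the non-inferiority requirement when it bounds the superiority error, so here it would give $m\alpha'$ in place of the smaller $\gamma_1(\alpha')$.

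The only proof known to us of the theorem of Chen et al. (2023) is the original one. It bounds the error probability by the inequality of Worsley (1982), argues in a lemma that this bound is monotone in each treatment effect, lists the configurations of true null hypotheses, and orders them in two chains of inequalities. None of these steps is needed. We compare the test statistics with the pivotal statistics on each sample, before any probability is taken, and so bound the error at an arbitrary null parameter with nothing left to maximize. The tools are classical: the split into two cases is Berger's IU argument, and the event that arises in the second case is the one Tamhane and Logan (2004) use for calibration. Our contribution is the observation that they give the whole theorem, with a better bound, in a few lines.

Section 2 fixes the notation. Section 3 states the theorem and its consequences for the critical value, Section 4 gives two examples, and Section 5 discusses the scope of the argument. The proofs are in the Appendix.

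## 2 Preliminaries and Notations

A treatment group and a control group, of sizes $n_1$ and $n_2$, yield independent $m$-variate normal observations with a common covariance matrix $\Sigma$, where $m\ge 2$. For endpoint $k$, let $\theta_k$ be the difference of the group means and $\hat\theta_k$ the difference of the sample means. Let $s_k=\hat\sigma_k\sqrt{1/n_1+1/n_2}>0$ be its standard error, with $\hat\sigma_k$ computed from the within-group residuals.

Given margins $\epsilon_k\ge0$ and $\eta_k\ge0$, the null hypotheses for superiority and non-inferiority are $H_{0k}^S:\theta_k\le\epsilon_k$ and $H_{0k}^{NI}:\theta_k\le-\eta_k$. The overall null hypothesis is

$$H_0=H_0^S\cup H_0^{NI},\qquad H_0^S=\bigcap_{k=1}^m H_{0k}^S,\qquad H_0^{NI}=\bigcup_{k=1}^m H_{0k}^{NI}.$$

Put $c_k=(\epsilon_k+\eta_k)/s_k$. The pivot and the two test statistics for endpoint $k$ are

$$T_k=\frac{\hat\theta_k-\theta_k}{s_k},\qquad T_k^S=\frac{\hat\theta_k-\epsilon_k}{s_k},\qquad T_k^{NI}=\frac{\hat\theta_k+\eta_k}{s_k}=T_k^S+c_k. \tag{1}$$

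Throughout, $P$ denotes probability under the true parameters. As in Chen et al. (2023), each $T_k$ has a $t$-distribution with $d$ degrees of freedom, and $t=t_{d,\alpha'}$ is its upper $\alpha'$ point:

$$P(T_k>t)=\alpha',\qquad k=1,\dots,m. \tag{2}$$

The value of $d$ plays no role below. The test rejects $H_0$ on the event

$$R=\{T_i^{NI}>t\text{ for every }i\}\cap\{T_k^S>t\text{ for some }k\}. \tag{3}$$

When $H_0$ holds, $\gamma=P(R)$ is the overall Type I error probability, displayed as equation (6) in Chen et al. (2023).

## 3 A Direct Argument

### 3.1 Type I error probability

The two error terms are

$$\gamma_1(\alpha')=\sum_{k=1}^m P\{T_k>t,\ T_i>t-c_i\text{ for all }i\ne k\}, \tag{4}$$

$$\gamma_2(\alpha')=\max_{1\le k\le m}P\{T_k>t+c_k\}+(m-1)\alpha'. \tag{5}$$

Neither depends on $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$, because the joint distribution of the $T_k$ and $c_k$ does not.

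**Theorem 1.** *For every $\boldsymbol\theta$ in $H_0$,*

$$\gamma\le\max\{\gamma_1(\alpha'),\alpha'\}\le\max\{\gamma_1(\alpha'),\gamma_2(\alpha')\}. \tag{6}$$

*In particular, the test (3) has level $\alpha$ whenever*

$$\max\{\gamma_1(\alpha'),\gamma_2(\alpha')\}\le\alpha. \tag{7}$$

Appendix A.1 contains the whole proof.

The last assertion is Theorem 1 of Chen et al. (2023), with one misprint corrected. Their display (8) has $t-c_k$ where (4) has $t-c_i$. We use $\gamma_1$ as it is written in their proof, in their equation (34). The two expressions agree when the $c_k$ are all equal. They also agree when $m=2$ and the $c_k$ are constants, since $(T_1,T_2)$ is exchangeable. In general the statement with $t-c_k$ is false, as Example 2 shows.

### 3.2 Critical value $t_{d,\alpha'}$

By (6), the overall test remains valid under the weaker condition

$$\gamma_1(\alpha')\le\alpha\quad\text{and}\quad\alpha'\le\alpha. \tag{8}$$

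The function $\gamma_1$ is nondecreasing and $\gamma_1(\alpha')\le m\alpha'$. Hence the largest level satisfying (8) lies in $[\alpha/m,\alpha]$ and can be found by bisection without evaluating $\gamma_2$.

The factor $m-1$ in (5) is thus unnecessary for the overall test. It becomes useful when the trial also reports which endpoints are superior, the question studied by Röhmel et al. (2006) and Logan and Tamhane (2008).

**Corollary 1.** *Suppose that on $R$ one rejects every $H_{0k}^{NI}$ and each $H_{0k}^S$ with $T_k^S>t$, and that outside $R$ one rejects nothing. For every $\boldsymbol\theta$, the probability of rejecting a true hypothesis is at most $\max\{\gamma_1(\alpha'),(m-1)\alpha'\}$. Thus (7) also gives strong control of the familywise error rate.*

This is proved in Appendix A.2.

## 4 Examples

In both examples we take the variances as known. The $T_k$ are then standard normal, with distribution function $\Phi$, and the $c_k$ are constants. Neither example is used in the proof of Theorem 1.

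### 4.1 Example 1

Take two independent endpoints with $c_1=c_2=c$. Then

$$\gamma_1(\alpha')=2\alpha'\,\Phi(c-t),$$

which is at most $\alpha'$ whenever $c\le t$. For $\alpha=0.05$ and $0\le c\le1.64$, condition (8) therefore permits the unadjusted level $\alpha'=0.05$. By Corollary 1, the claims on individual endpoints are protected at this level too. In contrast, condition (7) always forces $\alpha'<0.05$, and at $c=0$ it forces $\alpha'\le0.025$.

### 4.2 Example 2

Let $\tilde\gamma_1$ denote (4) with $t-c_k$ in place of $t-c_i$. Take $m=3$, let $T_1$ and $T_2$ have correlation $1/2$, and let $T_3$ be independent of $(T_1,T_2)$. For $t>0$, choose the margins so that $c_1=c_2=t$ and $c_3=2t$. We let $t\to\infty$ and use the fact that $1-\Phi(at)=o(\alpha')$ for each fixed $a>1$.

The first two terms of $\tilde\gamma_1$ each require the independent event $T_3>0$. Hence

$$\tilde\gamma_1\le\frac{\alpha'}2+\frac{\alpha'}2+\alpha'=2\alpha',\qquad \gamma_2=2\alpha'+1-\Phi(2t)=(2+o(1))\alpha'.$$

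At the null point where $\theta_k=\epsilon_k$ for all $k$, we have $R=\{T_1>0,\ T_2>0,\ T_3>-t,\ \max_kT_k>t\}$. This contains the three disjoint events

$$\begin{aligned}
E_1&=\{T_1>t,\ 0<T_2<t,\ |T_3|<t\},\\
E_2&=\{T_2>t,\ 0<T_1<t,\ |T_3|<t\},\\
E_3&=\{T_3>t,\ T_1>0,\ T_2>0\}.
\end{aligned}$$

The normal quadrant probability at correlation $1/2$ is $\frac14+\frac1{2\pi}\arcsin\frac12=\frac13$, so $P(E_3)=\alpha'/3$. Next write $T_2=T_1/2+W$, where $W\sim N(0,3/4)$ is independent of $(T_1,T_3)$. Then $E_1$ contains the event $\{t<T_1<3t/2,\ |W|<t/4,\ |T_3|<t\}$, whose probability is $(1-o(1))\alpha'$. By symmetry $P(E_2)=P(E_1)$. For large $t$ it follows that

$$\gamma\ge\left(\tfrac73-o(1)\right)\alpha'>\max\{\tilde\gamma_1,\gamma_2\}.$$

Any $\alpha$ strictly between $\max\{\tilde\gamma_1,\gamma_2\}$ and $\gamma$ satisfies the misprinted condition, yet the test does not have level $\alpha$. The failure persists with estimated variances in large samples. Indeed, if $\alpha'$ and the margins in units of the true standard errors are held fixed, Slutsky's theorem shows that $\gamma$, $\tilde\gamma_1$ and $\gamma_2$ converge to their known-variance values.

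## 5 Discussions and Conclusions

The theorem of Chen et al. (2023) rests on one observation: when a one-sided null hypothesis is true, its test statistic cannot exceed the corresponding pivot. Under $H_0^{NI}$ this is applied to a single endpoint, and under $H_0^S$ to all endpoints at once.

Because the comparison is made sample by sample, it is valid whether the $c_k$ are random, as in their definition, or are treated as constants, as in the numerical work of Chen et al. (2023). The only distributional fact used in the proof is (2), so the bound also applies to non-normal models with pivots of this form.

As in the original theorem, $\alpha'$ is a fixed number and the error terms are evaluated under the true distribution. Choosing $\alpha'$ from an estimate of $\Sigma$ is a further approximation, which the theorem does not address.

## A Appendix

### A.1 Proof of Theorem 1

*Proof*: Suppose first that $H_0^{NI}$ holds, so $\theta_j\le-\eta_j$ for some $j$. Then $T_j\ge T_j^{NI}$ by (1). Hence $R\subseteq\{T_j>t\}$, and $\gamma\le\alpha'$ by (2).

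Suppose instead that $H_0^S$ holds, so $\theta_i\le\epsilon_i$ for every $i$. Then $T_i\ge T_i^S=T_i^{NI}-c_i$ for every $i$ by (1). Hence

$$R\subseteq\bigcup_{k=1}^m\{T_k>t,\ T_i>t-c_i\text{ for all }i\ne k\},$$

and $\gamma\le\gamma_1(\alpha')$ by Boole's inequality.

Finally, $\alpha'\le(m-1)\alpha'\le\gamma_2(\alpha')$ because $m\ge2$. □

### A.2 Proof of Corollary 1

*Proof*: Every rejection requires $R$, so Theorem 1 gives the bound when $H_0$ holds. When $H_0$ fails, no $H_{0k}^{NI}$ is true and at most $m-1$ of the $H_{0k}^S$ are true. For each true $H_{0k}^S$ we have $T_k\ge T_k^S$, so it is rejected with probability at most $\alpha'$. Boole's inequality bounds the total by $(m-1)\alpha'$, which is at most $\gamma_2(\alpha')$. □
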